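# Shut-down of sparse optimal controls for the Navier-Stokes equations: a sharp condition on the domain and a $t^{-3/2}$ law in the plane

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
Casas and Kunisch proved that, on bounded planar domains, an $L^1$-in-time control cost makes the optimal controls of the infinite horizon Navier-Stokes tracking problem vanish after a finite time. We determine the planar domains to which this extends, for feasible problems with a Tikhonov term and norm constraints. Shut-down occurs for every square integrable target if and only if a Poincaré inequality holds on the control region. Otherwise it fails for generic targets. For a bounded control region, the whole plane is the only exception among Lipschitz domains, and there the failure needs neither a target nor an external force. For an open set of small localized initial velocities, the unique optimal control is nonzero at every instant and its norm is asymptotic to a multiple of $t^{-3/2}$. For these data, imposing shut-down at time $T$ raises the optimal cost by an amount of exact order $1/T$.

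**KEYWORDS**
Infinite horizon control, Navier-Stokes equations, temporal sparsity, unbounded domains, transversality condition, Wiener-Hopf equation.

**AMS CLASSIFICATION**
49K20, 35Q30, 49J52, 45E10

## 1. Introduction

We study the behavior for large times of the solutions of

$$\text{(P)}\quad \min_{u\in U_{\rm ad}} J(u):=\frac12\int_I\|y_u(t)-y_d(t)\|^2_{L^2(\Omega)}\,dt+\frac\alpha2\int_I\|u(t)\|^2_{L^2(\omega)}\,dt+\beta\int_I\|u(t)\|_{L^2(\omega)}\,dt .$$

Here $I=(0,\infty)$, $\alpha,\beta>0$, and the velocity $y_u$ solves

$$\begin{cases}\partial_t y-\nu\Delta y+(y\cdot\nabla)y+\nabla\mathfrak p=f_0+\chi_\omega u,\quad \operatorname{div}y=0\quad\text{in }Q=\Omega\times I,\\ y=0\ \text{ on }\partial\Omega\times I,\qquad y(0)=y_0 .\end{cases}\tag{1}$$

The domain $\Omega\subset\mathbb R^2$ need not be bounded or smooth, and $\omega\subset\Omega$ has positive measure. For fixed $\gamma>0$ and $\sigma\in[1,\infty]$ we set

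$$U=L^1(I;L^2(\omega))\cap L^2(I;L^2(\omega)),\qquad U_{\rm ad}=\{u\in U:\|u(t)\|_{L^\sigma(\omega)}\le\gamma\text{ for a.a. }t\}.$$

We call (P) *feasible* if $y_u\in L^2(Q)$ for some $u\in U_{\rm ad}$. A control *shuts down* if it vanishes for all large $t$.

For bounded $C^3$ domains, Casas and Kunisch [7, Theorems 3.2 and 3.6] showed that the adjoint state tends to zero as $t\to\infty$, and deduced that optimal controls shut down. Our purpose is to find out how much of this survives when $\Omega$ is unbounded. The answer depends on the inequality

$$\|v\|_{L^2(\omega)}\le C_P\|\nabla v\|_{L^2(\Omega)}\quad\text{for all solenoidal }v\in C_c^\infty(\Omega).\tag{2}$$

Let (P) be feasible. If (2) holds, all optimal controls shut down. If it fails, then for a dense $G_\delta$ set of targets none of them does. For bounded $\omega$, inequality (2) holds in every Lipschitz domain except $\mathbb R^2$.

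One might blame the failure on targets which keep stirring the fluid at late times. Our main result shows that in $\mathbb R^2$ it already occurs for $y_d=0$ and $f_0=0$. For every bounded $\omega$ and all $\alpha,\beta,\gamma,\nu>0$, there is an open set of small initial velocities for which (P) has a unique solution $\bar u$, and

$$\bar u(t)\ne0\ \text{ for all }t\ge0,\qquad \lim_{t\to\infty}t^{3/2}\|\bar u(t)\|_{L^2(\omega)}\in(0,\infty).$$

Given any localized velocity with nonzero momentum, this holds for its small multiples once $\alpha$ is large enough. Increasing $\beta$ does not restore shut-down. These minimizers are not degenerate, since $J$ grows quadratically around them on all of $U_{\rm ad}$. We make no assertion about large initial velocities in this setting. Nor do we treat the case $\alpha=0$, the general constraint sets, or the rough forces admitted in [7].

The mechanism is conservation of momentum. In the plane, a flow with nonzero momentum has infinite tracking cost, so the control must absorb all the momentum. To leading order, the $L^1$ cost of doing so does not depend on when it is done. The multiplier of this hidden constraint is a constant vector in the adjoint state, which violates the transversality condition of [7]. The size of the control is then governed by a Wiener-Hopf equation whose kernel decays like $1/t$, and this produces the exponent $3/2$. The technical difficulty is that direct estimates of the convection terms contribute at this same order. A parity cancellation in the Oseen kernel is needed to treat them as a perturbation.

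We now comment on earlier work. Shut-down for semilinear parabolic equations on bounded domains was established in [5, 6], and discounted finite dimensional problems were studied in [10]. That an adjoint state need not vanish at infinity goes back to Halkin [9]. Closest in spirit to our counterexample is [1], on finite dimensional linear systems with pure $L^1$ cost. There, optimal controls have compact support for hyperbolic systems, while the infimum may fail to be attained for the free particle and the harmonic oscillator. The relation between moments and decay of flows in the whole space is classical, see [13]. Localized forces which accelerate the decay are constructed in [4], without optimization. We know of no earlier study of shut-down for (1) on unbounded domains.

Two of our tools are borrowed. One is the certification of global optimality by a bound on the adjoint state, as in [2]. The other is the Wiener-Hopf factorization of complete Bernstein functions [11, 12], together with the formula for the Green function of a half-line [3, Chap. VI].

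Section 2 collects estimates for (1) which hold on any domain. The role of (2) is established in Section 3. Section 4 treats the plane and determines the price of a forced shut-down. The decay estimates used there are proved in the Appendix.

### Notation

We do not distinguish between scalar, vector, and matrix valued spaces. The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, those of $L^2(Q)$ carry the index $Q$, and $\|\cdot\|_q$ is the norm of $L^q(\Omega)$. Controls are extended by zero outside $\omega$. We write $j(u)=\int_I\|u(t)\|\,dt$ and $\langle x\rangle=1+|x|$.

The closures of the solenoidal test fields in $L^2(\Omega)$ and $H^1(\Omega)$ are $H$ and $V$. Further, $P$ is the orthogonal projection onto $H$, and $A$ is the Stokes operator, defined by the form $(\nabla\cdot,\nabla\cdot)$ on $V$. Throughout,

$$y_0\in H,\qquad f_0\in L^2(I;V'),\qquad y_d\in L^2(Q).$$

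We take $\nu=1$. The substitution $y(x,t)=\nu\tilde y(x,\nu t)$ reduces the general case to this one, with $(\alpha,\beta,\gamma)$ replaced by $(\alpha\nu^2,\beta,\gamma\nu^{-2})$.

## 2. Analysis of the state equation on an arbitrary domain

For $u\in U$, system (1) has a unique weak solution. It belongs to $L^2(0,T;V)\cap H^1(0,T;V')$ for all $T<\infty$ and satisfies the energy equality; see [14, Chap. V]. With $f=f_0+u$, this gives for $0\le t_0\le t$

$$\|y_u(t)\|^2+\int_{t_0}^t\|\nabla y_u\|^2d\tau\le\|y_u(t_0)\|^2+\|f\|_{L^2(t_0,\infty;V')}\big(\|f\|_{L^2(t_0,\infty;V')}+2\|y_u\|_Q\big).\tag{3}$$

We introduce

$$X_T=L^2(T,\infty;V)\cap L^\infty(T,\infty;H),\qquad Z_T=L^2(T,\infty;L^4(\Omega))\cap L^4(T,\infty;L^4(\Omega)).$$

By (3), $y_u\in X_0$ whenever $J(u)<\infty$. Ladyzhenskaya's inequality $\|v\|_4^2\le C\|v\|\|\nabla v\|$ shows that $X_T\subset Z_T$, with an absolute embedding constant.

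Let $\zeta_w$ be the solution of the Stokes system with force $w$ and zero initial value. Let $\mathcal B(y,z)$ be the corresponding solution for the force $-\operatorname{div}(y\otimes z)=-(y\cdot\nabla)z$. Functions on $(T,\infty)$ are extended by zero to $t<T$.

**Lemma 2.1.** *There is an absolute constant $C$ such that $\|\mathcal B(y,z)\|_{X_T}\le C\|y\|_{Z_T}\|z\|_{Z_T}$. If (2) holds, then also $\|\zeta_w\|_{X_0}\le C(1+C_P)j(w)$ for all $w\in U$.*

**Proof.** The tensor $F=y\otimes z$ is bounded by $\|y\|_{Z_T}\|z\|_{Z_T}$ in both $L^1(I;L^2(\Omega))$ and $L^2(Q)$. The energy equality for the Stokes system yields all the estimates except those in $L^2(Q)$.

For these, take $k\in L^2(I;H)$ vanishing for large $t$. Let $\phi$ be the solution of $-\partial_t\phi+A\phi=k$ which vanishes for large $t$. Testing with $A\phi$ gives $\|\nabla\phi(t)\|\le\|k\|_Q$ for all $t$. The claims follow from $(\mathcal B(y,z),k)_Q=(F,\nabla\phi)_Q$ and $(\zeta_w,k)_Q=(w,\phi)_Q$. □

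**Lemma 2.2.** *There are absolute constants $\delta_0,C>0$ with the following property. Let $u,w\in U$, with $w=0$ on $(0,T)$, and assume that $\|y_u\|_{Z_T}\le\delta_0$ and $\|\zeta_w\|_{X_T}\le\delta_0$. Then $z=y_{u+w}-y_u$ satisfies*

$$\|z\|_{X_T}\le2\|\zeta_w\|_{X_T},\qquad \|z-\zeta_w\|_{X_T}\le C\big(\|y_u\|_{Z_T}+\|\zeta_w\|_{X_T}\big)\|\zeta_w\|_{X_T}.$$

**Proof.** By Lemma 2.1, for small $\delta_0$ the map

$$z\mapsto\zeta_w+\mathcal B(y_u,z)+\mathcal B(z,y_u)+\mathcal B(z,z)$$

is a contraction of the ball of radius $2\|\zeta_w\|_{X_T}$ in $X_T$. Its fixed point obeys both estimates. It equals $y_{u+w}-y_u$ by uniqueness for (1). □

## 3. Analysis of the shut-down property for (P)

We begin with existence and closedness of the set of solutions.

**Lemma 3.1.** *If (P) is feasible, it has a solution for every $y_d$. If $y_d^k\to y_d$ in $L^2(Q)$ and $u_k$ is optimal for $y_d^k$, then a subsequence of $\{u_k\}$ converges weakly in $L^2(Q)$ to a control which is optimal for $y_d$.*

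**Proof.** Let $J_k$ be the cost with target $y_d^k$, and let $u_k\in U_{\rm ad}$ be any controls with $J_k(u_k)$ bounded. By (3) the states are bounded in $X_0$. By (1) they are bounded in $H^1(0,T;V')$, and hence in $H^{1/2}(0,T;H)$, for each $T<\infty$. Therefore they are relatively compact in $L^2$ of every bounded subset of $Q$.

Along a subsequence $u_k\rightharpoonup u$ in $L^2(Q)$, and we can pass to the limit in (1) to get $y_{u_k}\rightharpoonup y_u$ in $L^2(Q)$. Convexity and lower semicontinuity give $u\in U_{\rm ad}$ and $J(u)\le\liminf J_k(u_k)$. Since $J_k(v)\to J(v)$ for each $v\in U_{\rm ad}$, both assertions follow. □

**Theorem 3.2.** *Assume that (P) is feasible.*

(i) *If (2) holds, then for every $y_d\in L^2(Q)$, every local minimizer in $U$ with finite cost shuts down.*

(ii) *If (2) fails, there is a dense $G_\delta$ set of targets $y_d\in L^2(Q)$ for which no solution of (P) shuts down.*

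**Proof.** *Step 1. Proof of (i).* Let $\bar u$ be such a minimizer, with state $\bar y\in X_0$, and put $w=-\chi_{(T,\infty)}\bar u$. Then $\bar u+w\in U_{\rm ad}$. As $T\to\infty$ we have $w\to0$ in $U$ and $\|\bar y\|_{Z_T}\to0$. Lemmas 2.1 and 2.2 give, for large $T$,

$$0\le J(\bar u+w)-J(\bar u)\le\big(C\|\bar y-y_d\|_{L^2(T,\infty;L^2(\Omega))}+Cj(w)-\beta\big)\,j(w).$$

The bracket tends to $-\beta$. Hence $j(w)=0$ for large $T$.

*Step 2. If (2) fails, then for every $R>0$ there is a function*

$$w=g\,(\chi_{(0,1)}-\chi_{(L,L+1)}),\qquad g\in L^1(\omega)\cap L^\infty(\omega),\quad L>1,$$

*such that $\zeta_w\in X_0$ and $\|\zeta_w\|_Q>R\,j(w)$.*

Let $\zeta$ be the Stokes solution with force $g\chi_{(0,1)}$, so that $\zeta_w(t)=\zeta(t)-\zeta(t-L)$. Since $\partial_t\zeta\in L^2(Q)$, we have $\zeta_w\in L^2(Q)$, and the energy equality gives $\zeta_w\in X_0$.

Suppose that $\|\zeta_w\|_Q\le Rj(w)=2R\|g\|$ for all $g$ and $L$. As $\zeta_w=\zeta$ on $(0,L)$, we obtain $\|\zeta\|_Q\le2R\|g\|$. Given $v\in V$, we test the equation for $\zeta$ with $e^{-(t-1)^+A}v$ and find

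$$(g,v)=\int_0^1(\nabla\zeta,\nabla v)\,dt+2\int_1^\infty(\zeta,Ae^{-(t-1)A}v)\,dt\le(1+2\sqrt2R)\|g\|\|\nabla v\|.$$

The functions $g$ are dense in $L^2(\omega)$. Thus (2) holds, contrary to our assumption.

*Step 3. Proof of (ii).* Let $D_n$ be the set of targets for which some solution of (P) vanishes on $(n,\infty)$. It is closed by Lemma 3.1. By Baire's theorem it suffices to show that its interior is empty.

Assume that $D_n$ contains the closed ball with center $y_d^0$ and radius $\delta$. By Step 2 we can choose $w$ with $\delta\|\zeta_w\|_Q>\beta j(w)$. For $T>2n$ put

$$w^T=w(\cdot-T),\qquad\zeta^T=\zeta_w(\cdot-T),\qquad y_d^T=y_d^0+\delta\,\zeta^T/\|\zeta_w\|_Q .$$

Let $J^T$ be the cost with target $y_d^T$. Let $u_T$ be a minimizer of $J^T$ vanishing on $(n,\infty)$, with state $y_T$.

Comparison with a fixed control of finite cost shows that $\|y_T\|_Q$ is bounded. Hence $\|y_T(t_0)\|^2\le C/T$ for some $t_0\in(T/2,T)$, and (3) yields

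$$\sup_{t\ge T}\|y_T(t)\|^2+\int_T^\infty\|\nabla y_T\|^2dt\to0\quad\text{as }T\to\infty .$$

Consequently $\|y_T\|_{Z_T}\to0$ and $y_T(\cdot+T)\rightharpoonup0$ in $L^2(Q)$. In particular $(y_T-y_d^0,\zeta^T)_Q\to0$.

For small $\varepsilon>0$, independent of $T$, the control $u_T+\varepsilon w^T$ is admissible. Lemma 2.2 gives

$$0\le\limsup_{T\to\infty}\big[J^T(u_T+\varepsilon w^T)-J^T(u_T)\big]\le\varepsilon\big(\beta j(w)-\delta\|\zeta_w\|_Q\big)+C\varepsilon^2 .$$

This is false for small $\varepsilon$. □

**Corollary 3.3.** *Let $\omega$ be bounded. Then (2) holds if $\mathbb R^2\setminus\Omega$ has an interior point, in particular for every Lipschitz domain $\Omega\ne\mathbb R^2$. It fails for $\Omega=\mathbb R^2$.*

**Proof.** In the first case all test fields vanish on a fixed disc. We apply Poincaré's inequality on a larger disc containing this one and $\omega$.

In the second case take a solenoidal test field $v$, supported in $\{|x|<2\}$ and equal to a unit vector on $\{|x|\le1\}$. If $\omega\subset\{|x|<R\}$, the field $n^{-1}\sum_{i=1}^nv(x/(2^iR))$ equals this vector on $\omega$. Its Dirichlet integral is $\|\nabla v\|^2/n$. □

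## 4. Detailed analysis for the whole plane

In this section $\Omega=\mathbb R^2$, $\omega$ is bounded, $f_0=0$, and $y_d=0$. We set

$$|g|_*=\|\langle x\rangle^4g\|,\qquad G=\{g\in H^1(\mathbb R^2):|g|_*<\infty\},\qquad m(g)=\int_{\mathbb R^2}g\,dx,$$

and give $G$ the norm $\|g\|_{H^1}+|g|_*$. The initial velocities will be multiples of $Pg$ with $g\in G$. Every smooth element of $H$ with compactly supported vorticity has this form, and $m(g)$ is its momentum, or hydrodynamic impulse.

**Theorem 4.1.** *For each $\alpha>0$ there is an open cone $G_\alpha\subset\{g\in G:m(g)\ne0\}$, depending only on $\alpha$ and $\omega$, such that the following holds.*

(i) *$G_\alpha$ contains fields of class $C_c^\infty$. Every $g\in G$ with $m(g)\neq0$ belongs to $G_\alpha$ for all sufficiently large $\alpha$.*

(ii) *Let $g\in G_\alpha$ and $\beta_0>0$. There are $\varepsilon_0,c,C>0$, locally uniform in $g$, with the following property. For $y_0=\varepsilon Pg$, $0<\varepsilon\le\varepsilon_0$, and every $\beta\ge\beta_0$, problem (P) is feasible and has a unique solution $\bar u$. It satisfies*

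$$c\,\varepsilon\langle t\rangle^{-3/2}\le\|\bar u(t)\|\le C\varepsilon\langle t\rangle^{-3/2}\quad\forall t\ge0,\tag{4}$$

*and $t^{3/2}\|\bar u(t)\|$ converges as $t\to\infty$. The adjoint state converges uniformly to a constant vector of length $\beta|\omega|^{-1/2}$. Moreover,*

$$J(u)\ge J(\bar u)+\frac14\|y_u-y_{\bar u}\|_Q^2+\frac\alpha2\|u-\bar u\|_Q^2\quad\forall u\in U_{\rm ad}.\tag{5}$$

(iii) *If $g\in G$ and $m(g)=0$, then $\bar u=0$ is the unique solution for $y_0=\varepsilon Pg$ and all small $\varepsilon$.*

**Corollary 4.2.** *Fix data as in Theorem 4.1(ii). There are $c,C>0$ such that, for all large $T$,*

$$\frac cT\le\inf\{J(u):u\in U_{\rm ad},\ u=0\text{ on }(T,\infty)\}-J(\bar u)\le\frac CT .$$

The proofs are given in Section 4.3, after two preparatory subsections.

### 4.1. A sufficient condition for global optimality

The operator $E(t)=e^{t\Delta}P$ is the convolution with the Oseen kernel $t^{-1}O(x/\sqrt t)$. The matrix $O$ is smooth and even, its derivatives are bounded, $|\nabla O(x)|\le C\langle x\rangle^{-3}$, and $O(0)=\frac1{8\pi}\mathrm{Id}$. Evenness gives $|O(x)-O(0)|\le C|x|^2$ and $|\nabla O(x)|\le C|x|^{1/2}$.

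For $\mathbf e\in\mathbb R^2$ put $b_{\mathbf e}=|\omega|^{-1/2}\chi_\omega\mathbf e$. For $|\mathbf e|=1$ we then have

$$|(b_{\mathbf e},E(t)f)|\le C\langle t\rangle^{-1}|f|_*,\qquad\Big|(b_{\mathbf e},E(t)f)-\frac{m(b_{\mathbf e})\cdot m(f)}{8\pi t}\Big|\le Ct^{-2}|f|_*,\tag{6}$$

$$|\nabla E(t)b_{\mathbf e}(x)|\le C\langle x\rangle^{1/2}t^{-7/4}.\tag{7}$$

For a Banach space $W$, let $C_a(W)$ be the space of continuous $f:[0,\infty)\to W$ with finite norm $\sup_t\langle t\rangle^a\|f(t)\|_W$. We write $C_a=C_a(\mathbb R)$. With their natural norms, we define

$$\begin{aligned}Y_a&=\{y\in C_{1+a}(L^2):\nabla y\in C_{11/8+a}(L^2)\},\\ Y&=\{y\in Y_0:\operatorname{div}y=0,\ \sup_t\|\langle x\rangle^{1/2}y(t)\|<\infty\},\\ \Psi_a&=\{\psi\in C_{1/2+a}(L^\infty):\nabla\psi\in C_{7/8+a}(L^\infty),\ \ \nabla^2\psi,\partial_t\psi\in C_{9/8+a}(L^4)\}.\end{aligned}$$

Note that $Y\subset X_0$ and $Y_a\subset C_{9/8+a}(L^4)$. We shall use the operators

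$$\mathcal E(f,u)(t)=E(t)f+\int_0^tE(t-\tau)u(\tau)\,d\tau,\qquad\mathcal Rk(t)=\int_t^\infty E(\tau-t)k(\tau)\,d\tau,$$

$$N(y,\psi)=(\nabla\psi+\nabla\psi^T)y,$$

$$\Lambda_{\mathbf e}(f,u)(t)=-(b_{\mathbf e},E(t)f)+\int_I\operatorname{sgn}(\tau-t)\,\big(b_{\mathbf e},E(|t-\tau|)u(\tau)\big)\,d\tau .$$

A pair $(f,u)$ is called *balanced* if $m(f)+\int_Im(u(t))\,dt=0$. The next lemma is proved in the Appendix.

**Lemma 4.3.** *The following linear or bilinear maps are bounded.*

(a) *$\mathcal E$, from the balanced pairs in $G\times C_{3/2}(L^2(\omega))$ to $Y$. The estimate does not require continuity of $u$.*

(b) *$\mathcal B:Y\times Y\to Y$.*

(c) *$\mathcal R:Y_a\to\Psi_a$ for $a\ge0$, and $N:Y_0\times\Psi_0\to Y_{7/8}$.*

(d) *$\Lambda_{\mathbf e}$, from the balanced pairs $(f,w)$ with $|f|_*<\infty$ and $w\in C_2(L^2(\omega))$ to $C_{13/8}$.*

(e) *$(y,z)\mapsto(b_{\mathbf e},\mathcal B(y,z))$ and $(y,z)\mapsto(b_{\mathbf e},\mathcal R[(y\cdot\nabla)z])$, from $Y\times Y$ to $C_{13/8}$.*

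*The maps in (d) and (e) are linear in $\mathbf e$, with norms at most $C|\mathbf e|$.*

In the next lemma $\bar\varphi$ solves the adjoint equation of [7], but it is not required to vanish at infinity.

**Lemma 4.4.** *Let $\bar u\in U_{\rm ad}$ have state $\bar y\in Y$. Let $\bar\psi\in\Psi_0$ satisfy $\bar\psi=\mathcal R(\bar y+N(\bar y,\bar\psi))$ and $|\nabla\bar\psi|\le\frac14$. Put $\bar\varphi=\varphi_\infty+\bar\psi$ with $\varphi_\infty\in\mathbb R^2$. Assume that, for some $\bar\lambda$ and almost all $t$,*

$$\chi_\omega\bar\varphi+\alpha\bar u+\beta\bar\lambda=0,\qquad\|\bar\lambda(t)\|\le1,\qquad(\bar\lambda(t),\bar u(t))=\|\bar u(t)\|.\tag{8}$$

*If $u\in U_{\rm ad}$ has finite cost, $w=u-\bar u$, and $z=y_u-\bar y$, then*

$$J(u)-J(\bar u)=\frac12\|z\|_Q^2+(z\otimes z,\nabla\bar\psi)_Q+\frac\alpha2\|w\|_Q^2+\beta\int_I\big[\|u\|-(\bar\lambda,u)\big]dt .\tag{9}$$

*In particular, (5) holds.*

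**Proof.** We have $z\in X_0$ and

$$z=\zeta_w+\mathcal B(\bar y,z)+\mathcal B(z,\bar y)+\mathcal B(z,z).$$

Lemma 2.1 therefore shows that $\zeta_w\in L^2(Q)$. Let $m_w=\int_Im(w(t))\,dt$, and let $\hat P(\xi)$ be the symbol of $P$. By dominated convergence, the spatial Fourier transform satisfies

$$\hat\zeta_w(\xi/\sqrt t,t)\to e^{-|\xi|^2}\hat P(\xi)m_w\quad\text{as }t\to\infty .$$

Fatou's lemma gives $\liminf_{t\to\infty}t\|\zeta_w(t)\|^2\ge c|m_w|^2$. Hence $m_w=0$.

Put $k=\bar y+N(\bar y,\bar\psi)\in Y_0$ and $F=\bar y\otimes z+z\otimes\bar y+z\otimes z\in L^1(I;L^2)$. Since $\|E(\theta)k\|_\infty+\|\nabla E(\theta)k\|\le C\theta^{-1/2}\|k\|$, we may apply Fubini's theorem to Duhamel's formula for $z$. It gives

$$(z,k)_Q=(w,\bar\psi)_Q+(F,\nabla\bar\psi)_Q .$$

The term $(z,N(\bar y,\bar\psi))_Q$ occurs on both sides. Cancelling it and using $m_w=0$, we get

$$(z,\bar y)_Q=(w,\bar\varphi)_Q+(z\otimes z,\nabla\bar\psi)_Q .$$

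Expanding the squares in $J$ and inserting (8) yields (9). The last integrand in (9) is nonnegative, so (5) follows. □

### 4.2. A Wiener-Hopf equation

For $|\mathbf e|=1$ let $h(t)=(b_{\mathbf e},E(t)b_{\mathbf e})$, and define for $t>0$

$$\mathcal T_{\mathbf e}s(t)=2\alpha s'(t)+\int_I\operatorname{sgn}(\tau-t)h(|t-\tau|)s(\tau)\,d\tau+h(t)\int_Is(\tau)\,d\tau .$$

We rely on two known results.

(F1) If $\Phi\not\equiv0$ is a complete Bernstein function, then so is

$$\Phi^\dagger(\xi)=\exp\Big(\frac1\pi\int_0^\infty\frac{\log\Phi(\xi^2\theta^2)}{1+\theta^2}\,d\theta\Big),$$

and its holomorphic extension satisfies $\Phi^\dagger(i\eta)\Phi^\dagger(-i\eta)=\Phi(\eta^2)$ for real $\eta\neq0$; see [12, Section 3]. If $\Phi^\dagger(0+)=0$ and $\lim_{\xi\to\infty}\Phi^\dagger(\xi)/\xi>0$, then $1/\Phi^\dagger$ is the Laplace transform of a completely monotone function; see [11, Corollary 2.3].

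(F2) Let $f_n$ and $f$ be completely monotone, and let the Laplace transforms of $f_n$ converge pointwise to that of $f$. Then $f_n\to f$ and $f_n'\to f'$ locally uniformly in $I$. This follows from the continuity theorem [8, Section XIII.1], monotonicity, and convexity.

**Lemma 4.5.** *There are bounded linear operators $\mathcal S_{\mathbf e}:\mathbb R\times C_{13/8}\to C_{3/2}$, continuous in $\mathbf e$ for the operator norm, with the following properties. The function $s=\mathcal S_{\mathbf e}(S,r)$ is of class $C^1$, it satisfies*

$$\mathcal T_{\mathbf e}s=r,\qquad\int_Is\,dt=S,$$

*and $t^{3/2}s(t)$ converges as $t\to\infty$. The function $p=\mathcal S_{\mathbf e}(1,0)$ is positive on $[0,\infty)$, and*

$$p(t)\sim2\Big(\frac{\alpha}{\pi|\omega|}\Big)^{1/2}t^{-3/2}\quad\text{as }t/\alpha\to\infty,\tag{10}$$

*uniformly in $\mathbf e$ and in $\alpha\ge\alpha_1$, for any $\alpha_1>0$.*

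**Proof.** *Step 1. Factorization.* By Plancherel's theorem, $h(t)=\int_0^\infty e^{-\lambda t}\rho(\lambda)\,d\lambda$ with

$$\rho(\lambda)=\frac1{8\pi^2|\omega|}\int_{|\vartheta|=1}(\mathbf e\cdot\vartheta^\perp)^2|\hat\chi_\omega(\sqrt\lambda\,\vartheta)|^2\,d\vartheta .$$

This density is continuous in $(\mathbf e,\lambda)$, and $0\le\rho\le\rho(0)=|\omega|/(8\pi)$. Also $0<h\le1$. Consider the complete Bernstein function

$$\Phi(z)=2\alpha z+2\int_0^\infty\frac{z\,\rho(\lambda)}{\lambda^2+z}\,d\lambda .$$

For $x>0$ we have $\Phi(x^2)=x(2\alpha x+\ell(x))$, where $\ell(x)=2\int_0^\infty\rho(x\lambda)(1+\lambda^2)^{-1}d\lambda$. The function $\ell$ is continuous in $(\mathbf e,x)$, and $0\le\ell\le\ell(0)=|\omega|/8=:\ell_0$.

We have $\Phi^\dagger(0+)=0$ and $\Phi^\dagger(\xi)/\xi\to\sqrt{2\alpha}$. By (F1), there is a completely monotone $M$ with Laplace transform $\mathcal LM=\sqrt{2\alpha}/\Phi^\dagger$. Explicitly,

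$$\begin{aligned}\mathcal LM(\xi)&=\frac1\xi\exp\Big(-\frac1\pi\int_0^\infty\log\Big(1+\frac{\ell(\xi\theta)}{2\alpha\xi\theta}\Big)\frac{d\theta}{1+\theta^2}\Big)\\&=\sqrt{\frac{2\alpha}\xi}\exp\Big(-\frac1\pi\int_0^\infty\log\big(\ell(\xi\theta)+2\alpha\xi\theta\big)\frac{d\theta}{1+\theta^2}\Big).\end{aligned}\tag{11}$$

The first formula gives $M(0+)=1$. We define $p=-M'$.

Take any unit vectors $\mathbf e_n$, any $\alpha_n\ge\alpha_1$, and times with $t_n/\alpha_n\to\infty$. The quantity $\ell(x)+2\alpha_nx$ has a uniform positive lower bound. By the second formula and dominated convergence, the Laplace transforms of the functions $\sqrt{t_n/\alpha_n}\,M(t_n\,\cdot)$ converge to $\sqrt{2/(\ell_0\xi)}$. This is the transform of $4(\pi|\omega|t)^{-1/2}$. Now (F2) gives (10) and $M(\infty)=0$. Thus $p$ is positive and decreasing, with $\int_Ip\,dt=1$.

*Step 2. The homogeneous equation.* We extend $s$, $p$, and $M$ by zero to $t<0$. Let $k(t)=\operatorname{sgn}(t)h(|t|)$, which belongs to $L^2(\mathbb R)$ by (6). For finite measures $f$ put $\mathcal Df=2\alpha f'-k*f$. Then

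$$\mathcal T_{\mathbf e}s=\mathcal D\Big(s-\delta\int_Is\,dt\Big)\quad\text{on }I,$$

where $\delta$ is the Dirac mass at $0$. The Fourier symbol of $\mathcal D$ is $i\Phi(\eta^2)/\eta$.

The measure $\mu=p-\delta$ has Fourier transform $-i\eta\sqrt{2\alpha}/\Phi^\dagger(i\eta)$. By (F1), $\mathcal D\mu$ has Fourier transform $\sqrt{2\alpha}\,\Phi^\dagger(-i\eta)$. The function $\Phi^\dagger$ is holomorphic in the right half-plane, continuous up to its boundary, and of at most linear growth. It follows that

$$\operatorname{supp}\mathcal D\mu\subset(-\infty,0],\qquad(\mathcal D\mu)*M(-\,\cdot)=2\alpha\delta .\tag{12}$$

In particular $\mathcal T_{\mathbf e}p=0$, and this equation implies $|p'|\le1/\alpha$.

For fixed $\alpha$, the map $\mathbf e\mapsto p$ is therefore continuous into $C_{3/2}$. Indeed, (11) and (F2) give continuity on compact subsets of $I$, the Lipschitz bound extends it to $t=0$, and (10) controls large $t$. Consequently $\mathbf e\mapsto M$ is continuous into $C_{1/2}$.

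*Step 3. The inhomogeneous equation.* For $r\in C_c^\infty(I)$ let $q=(2\alpha)^{-1}M(-\,\cdot)*r$ and $s=\mu*(\chi_Iq)$. Then $\int_Is\,dt=0$. By (12), on $I$ we have

$$\mathcal Ds=(\mathcal D\mu)*(\chi_Iq)=(\mathcal D\mu)*q=r .$$

Writing out the convolutions and integrating by parts, we are led to define

$$\mathcal S_{\mathbf e}(S,r)(t)=Sp(t)+\frac1{2\alpha}\int_I\Gamma(t,\tau)r(\tau)\,d\tau,$$

$$\Gamma(t,\tau)=\begin{cases}\displaystyle\int_0^\tau M(\theta)\,p(\theta+t-\tau)\,d\theta&\text{if }\tau<t,\\[2mm]\displaystyle-M(t)M(\tau)-\int_0^tM(\theta)\,p(\theta+\tau-t)\,d\theta&\text{if }\tau>t.\end{cases}\tag{13}$$

Since $M\in C_{1/2}$ and $p\in C_{3/2}$,

$$|\Gamma(t,\tau)|\le\begin{cases}C\langle t\rangle^{-3/2}\sqrt\tau&\text{if }\tau<t/2,\\C\langle t-\tau\rangle^{-1}+C\langle t\rangle^{-1/2}\langle\tau\rangle^{-1/2}&\text{if }\tau\ge t/2.\end{cases}$$

For $r\in C_{13/8}$, the first region contributes $O(\langle t\rangle^{-3/2})$, and the second $O(\langle t\rangle^{-13/8}\log(2+t))$. So $\mathcal S_{\mathbf e}$ is bounded. The kernel is a sum of bilinear expressions in $M$ and $p$, so the same estimates give continuity in $\mathbf e$.

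For fixed $\tau$ we have $\Gamma(t,\tau)/p(t)\to\int_0^\tau M\,d\theta$. Hence $t^{3/2}s(t)$ converges, by dominated convergence.

Finally, approximate $r\in C_{13/8}$ pointwise on $I$ by test functions which are bounded in $C_{13/8}$. The solutions converge in $L^1(I)$, so both identities pass to the limit. The equation then shows that $s\in C^1$. □

**Lemma 4.6.** *For fixed $\mathbf e$ and $r\in C_2$, we have $\sup_{t\ge0}|\mathcal S_{\mathbf e}(0,r)(t)|/p(t)\to0$ as $\alpha\to\infty$.*

**Proof.** By (11) and (F2), $M(\alpha\,\cdot)$ and its derivative converge locally uniformly in $I$. The limit is the function $\tilde M$ associated in the same way with $\Phi(z)=2z+\ell_0\sqrt z$. It satisfies $\tilde M(0+)=1$ and

$$-\tilde M'(0+)=\lim_{\xi\to\infty}\xi\big(1-\xi\mathcal L\tilde M(\xi)\big)=\infty .$$

The last equality follows from the first formula in (11) and Fatou's lemma, because $\int_0^1d\theta/\theta=\infty$.

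By monotonicity, as $\alpha\to\infty$ we get $M\to1$ and $\alpha p\to\infty$, uniformly on bounded intervals. Together with (10), the convergence also gives, for large $\alpha$ and with constants independent of $\alpha$,

$$c\le(t/\alpha)^{3/2}\alpha p(t)\le C\ \ (t\ge\alpha),\qquad\alpha p(t)\ge c\ \ (t\le2\alpha),\qquad M(t)\le C\sqrt{\alpha/t}\ \ (t>0).$$

Let $\Theta(t)=\int_I|\Gamma(t,\tau)|\langle\tau\rangle^{-2}d\tau$. We must show that $\Theta/(\alpha p)\to0$ uniformly. By (13) we always have $|\Gamma(t,\tau)|\le2M(|t-\tau|)$, and $0\le\Gamma(t,\tau)\le1-M(\tau)$ if $\tau<t$.

For $t\le2\alpha$ this gives

$$\Theta(t)\le2\langle t\rangle^{-1}+\int_I(1-M(\tau))\langle\tau\rangle^{-2}d\tau=2\langle t\rangle^{-1}+o(1).$$

The claim follows in this range, since $\alpha p\ge c$ there and $\alpha p\to\infty$ on bounded intervals.

For $t\ge2\alpha$ we use $\Gamma\le p(t/2)\int_0^\tau M\,d\theta\le Cp(t)\sqrt{\alpha\tau}$ if $\tau<t/2$, and $|\Gamma|\le C\sqrt{\alpha/|t-\tau|}$ otherwise. Hence

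$$\Theta(t)\le C\sqrt\alpha\,p(t)+C\sqrt\alpha\,t^{-3/2}\le C\alpha^{-1/2}\,\alpha p(t).\qquad\square$$

### 4.3. Construction of the optimal control

**Proof of Theorem 4.1.** *Step 1. The cones.* Let $|g|_*<\infty$ and $m(g)\ne0$. Define $S>0$ and the unit vector $\mathbf e$ by $m(Sb_{\mathbf e})=m(g)$, and put

$$r_g=\Lambda_{\mathbf e}(g-Sb_{\mathbf e},0),\qquad s_g=\mathcal S_{\mathbf e}(S,r_g).$$

By (6), $r_g\in C_2$, and $r_g$ does not depend on $\alpha$. We set

$$G_\alpha=\{g\in G:m(g)\ne0,\ \inf_{t\ge0}\langle t\rangle^{3/2}s_g(t)>0\}.$$

The map $g\mapsto s_g\in C_{3/2}$ is positively homogeneous and continuous for $|\cdot|_*$. Thus $G_\alpha$ is an open cone. For $g=b_{\mathbf e}$ we have $s_g=p$, so $G_\alpha$ contains all test fields sufficiently close to $b_{\mathbf e}$ in $|\cdot|_*$. For fixed $g$, Lemma 4.6 gives $s_g/p\to S$ uniformly as $\alpha\to\infty$. This proves (i).

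*Step 2. Reduction of the optimality system.* Let $g\in G_\alpha$. We look for a unit vector $\mathbf e$ and a triple $(s,y,\psi)$ in $\mathcal X=C_{3/2}\times Y\times\Psi_0$. Writing $b=b_{\mathbf e}$, we put

$$d=\frac{\beta b+\varepsilon\chi_\omega\psi}{\|\beta b+\varepsilon\chi_\omega\psi\|},\qquad\bar u=-\varepsilon sd,\qquad\bar y=\varepsilon y,\qquad\bar\varphi=\beta|\omega|^{-1/2}\mathbf e+\varepsilon\psi .$$

We require that $(g,-sd)$ be balanced and that

$$y=\mathcal E(g,-sd)+\varepsilon\mathcal B(y,y),\qquad\psi=\mathcal R\big(y+\varepsilon N(y,\psi)\big),\tag{14}$$

$$\|\beta b+\varepsilon\chi_\omega\psi(t)\|=\beta+\alpha\varepsilon s(t).\tag{15}$$

Equations (14) are the state and adjoint equations. If $s>0$, then (15) gives (8) with $\bar\lambda=-d$. Both sides of (15) tend to $\beta$, so (15) is equivalent to

$$\alpha s'=(d,\partial_t\psi).\tag{16}$$

Assume (14), and let $f=-sd-\varepsilon(y\cdot\nabla)y$. Integrating $\partial_\tau[E(\tau-t)y(\tau)]$ over $(t,\infty)$ gives $-y=2\Delta\mathcal Ry+\mathcal Rf$. Since $\partial_t\mathcal Ry=-\Delta\mathcal Ry-y$, we obtain $2\partial_t\mathcal Ry=-y+\mathcal Rf$. Therefore

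$$2(b,\partial_t\psi)=\Lambda_{\mathbf e}(g,-sd)+\varepsilon\mathcal Q,\qquad\mathcal Q=\big(b,\ 2\partial_t\mathcal RN(y,\psi)-\mathcal B(y,y)-\mathcal R[(y\cdot\nabla)y]\big).$$

Let $S=\int_Is\,dt$ and $w=-s(d-b)$. We split $(g,-sd)=(Sb,-sb)+(g-Sb,w)$ and note that $\mathcal T_{\mathbf e}s=2\alpha s'-\Lambda_{\mathbf e}(Sb,-sb)$. Hence, given (14), equation (16) is equivalent to

$$\mathcal T_{\mathbf e}s=\Lambda_{\mathbf e}(g-Sb,w)+2(d-b,\partial_t\psi)+\varepsilon\mathcal Q .\tag{17}$$

*Step 3. A contraction with a parameter.* Let $D\subset\mathbb R^2$ be the closed disc with center $m(g)$ and radius $|m(g)|/2$. For $\mathbf n\in D$, define $S>0$ and $\mathbf e$ by $m(Sb_{\mathbf e})=\mathbf n$. Fix a scalar test function $\chi_0$ with integral one.

Given $(s,y,\psi)\in\mathcal X$, we form $d$, $w$, and $\mathcal Q$ as above, and set

$$\tilde g=g+\chi_0\Big(\mathbf n-m(g)-\int_Im(w)\,dt\Big).$$

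Then $(\tilde g-Sb,w)$ is balanced. Let $r$ be the right hand side of (17) with $\tilde g$ in place of $g$. We define successively

$$s^+=\mathcal S_{\mathbf e}(S,r),\qquad y^+=\mathcal E(\tilde g,-s^+b+w)+\varepsilon\mathcal B(y,y),\qquad\psi^+=\mathcal R\big(y^++\varepsilon N(y,\psi)\big).$$

The argument of $\mathcal E$ is balanced because $\int_Is^+dt=S$.

For $\varepsilon=0$ we have $d=b$ and $w=0$, so the map $(s,y,\psi)\mapsto(s^+,y^+,\psi^+)$ is constant. Choose $R$ such that this constant value has norm at most $R-1$ for all $\mathbf n\in D$.

Consider the ball of radius $R$ in $\mathcal X$. There the map $\psi\mapsto d-b\in C_{1/2}(L^2(\omega))$ has size and Lipschitz constant $O(\varepsilon)$, uniformly for $\beta\ge\beta_0$ and $\mathbf n\in D$. The same is then true of

$$w\in C_2(L^2(\omega))\qquad\text{and}\qquad(d-b,\partial_t\psi)\in C_{13/8},$$

since $\frac32+\frac12=2$ and $\frac12+\frac98=\frac{13}8$. By Lemma 4.3, it also holds for $\varepsilon\mathcal Q\in C_{13/8}$, $\varepsilon\mathcal B(y,y)\in Y$, and $\varepsilon N(y,\psi)\in Y_0$.

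Our map depends on $(s,y,\psi)$ only through these five quantities. By Lemmas 4.3 and 4.5, it is a contraction of the ball for small $\varepsilon$. It is continuous in $\mathbf n$, and hence so is its fixed point.

*Step 4. Choice of the parameter and conclusion.* Evaluate $w$ at the fixed point. For small $\varepsilon$, the continuous map $\mathbf n\mapsto m(g)+\int_Im(w)\,dt$ sends $D$ into itself. By Brouwer's theorem it has a fixed point, and for this $\mathbf n$ we have $\tilde g=g$. Thus (14) and (17) hold, and so does (15).

Moreover, $\mathbf n=m(g)+O(\varepsilon)$, and Lemma 4.3(d) gives $r=r_g+O(\varepsilon)$ in $C_{13/8}$. By Lemma 4.5, $s\to s_g$ in $C_{3/2}$ as $\varepsilon\to0$. Since $g\in G_\alpha$, for small $\varepsilon$ we get

$$c\langle t\rangle^{-3/2}\le s(t)\le C\langle t\rangle^{-3/2}.$$

This is (4), and the convergence of $t^{3/2}s(t)$ is part of Lemma 4.5.

We also have $|\bar u(x,t)|\le C\varepsilon\langle t\rangle^{-3/2}$. For small $\varepsilon$ it follows that $\|\bar u(t)\|_{L^\sigma(\omega)}\le\gamma/2$, and also $\varepsilon|\nabla\psi|\le\frac14$. Lemma 4.4 now gives (5), and hence optimality and uniqueness. The limit of $\bar\varphi$ is $\beta|\omega|^{-1/2}\mathbf e$. All estimates are uniform for $\beta\ge\beta_0$ and in a small neighborhood of $g$. This proves (ii).

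*Step 5. Zero momentum.* If $m(g)=0$, then $(g,0)$ is balanced. For small $\varepsilon$, Lemma 4.3 and the contraction principle give a solution of (14) with $s=0$, bounded in $Y\times\Psi_0$ independently of $\varepsilon$. Lemma 4.4 applies with $\bar u=0$, $\varphi_\infty=0$, and $\bar\lambda=-\varepsilon\chi_\omega\psi/\beta$. This proves (iii). □

**Remark 4.7.** *The proof identifies the leading coefficient. As $\varepsilon\to0$,*

$$\lim_{t\to\infty}t^{3/2}\|\bar u(t)\|=\varepsilon\big(\kappa(g)+o(1)\big),\qquad\kappa(g)=\lim_{t\to\infty}t^{3/2}s_g(t).$$

*The number $\kappa(g)$ does not depend on $\beta$. By (10) and Lemma 4.6, $\kappa(g)\sim2\sqrt{\alpha/\pi}\,|m(g)|/|\omega|$ as $\alpha\to\infty$.*

**Proof of Corollary 4.2.** *Step 1. Lower bound.* Let $u\in U_{\rm ad}$ have finite cost and vanish on $(T,\infty)$. Define $w$, $z$, and $F$ as in Lemma 4.4 and its proof. Choose a solenoidal test field $v$ equal to $\mathbf e$ near the origin, and a nonzero, nonnegative $\theta\in C_c^\infty(1,2)$.

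We test the equation for $z$ with $\phi(x,t)=\theta(t/T)v(x/\sqrt T)$:

$$(w,\phi)_Q=-(z,\partial_t\phi+\Delta\phi)_Q-(F,\nabla\phi)_Q .$$

On $(T,2T)$ we have $w=\|\bar u\|d$ with $d=b+O(T^{-1/2})$. By (4), the left side is at least $cT^{-1/2}$ for large $T$. The norm $\|\partial_t\phi+\Delta\phi\|_Q$ does not depend on $T$, and $|\nabla\phi|\le C$. So the right side is at most $C(\|z\|_Q+\|z\|_Q^2)$. It follows that $\|z\|_Q^2\ge c/T$, and (5) gives the lower bound.

*Step 2. Upper bound.* Take $u=\bar u+w$ with

$$w=\frac2T\chi_{(T/2,T)}\int_T^\infty\bar u(\tau)\,d\tau-\chi_{(T,\infty)}\bar u .$$

This control vanishes after $T$ and is admissible for large $T$. The pair $(0,w)$ is balanced, $\|w(t)\|\le C\langle t\rangle^{-3/2}$, and $w=0$ before $T/2$. Lemma 4.3(a) gives $\|\zeta_w\|_{X_{T/2}}\le CT^{-1/2}$, and then Lemma 2.2 gives $\|z\|_Q^2\le C/T$. Also $\|w\|_Q^2\le CT^{-2}$.

The last integrand in (9) vanishes outside $(T/2,T)$. In this interval the triangle inequality bounds it by

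$$\frac1T\int_T^\infty\|\bar u(\tau)\|\,\|d(t)-d(\tau)\|^2d\tau\le CT^{-5/2}.$$

The upper bound now follows from (9). □

## 5. Appendix

**Proof of Lemma 4.3.** We normalize all arguments to have norm at most one, and take $|\mathbf e|=1$. Continuity in time follows from the integrable bounds below by dominated convergence.

*Step 1. Proof of (a).* The weight $\langle x\rangle$ belongs to the Muckenhoupt class $A_2(\mathbb R^2)$. Hence $P$ and the maximal operator are bounded on $L^2(\langle x\rangle dx)$; see [15, Chap. V]. So $E(t)$ is bounded on this space uniformly in $t$, and the weighted estimate follows.

For $v\in L^2(\omega)$ and $i=0,1$ we have

$$\|\nabla^iE(\theta)v\|\le C\theta^{-i/2}\langle\theta\rangle^{-1/2}\|v\| .$$

Together with $f\in H^1$, this settles $t\le1$. For $t\ge1$ it bounds the integral over $(t/2,t)$ by $Ct^{-1}$ if $i=0$, and by $Ct^{-3/2}\log(2+t)$ if $i=1$.

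For the remaining part, balance gives $|m(f)+\int_0^{t/2}m(u)\,d\tau|\le Ct^{-1/2}$. Moreover $|\hat f(\xi)-m(f)|\le C|\xi|$, and for $\tau<t/2$

$$\big|e^{-(t-\tau)|\xi|^2}\hat u(\xi,\tau)-e^{-t|\xi|^2}m(u(\tau))\big|\le Ce^{-t|\xi|^2/2}(|\xi|+\tau|\xi|^2)\langle\tau\rangle^{-3/2}.$$

Hence the Fourier transform of $E(t)f+\int_0^{t/2}E(t-\tau)u\,d\tau$ is bounded by

$$Ce^{-t|\xi|^2/2}\big(t^{-1/2}+|\xi|+\sqrt t\,|\xi|^2\big).$$

By Plancherel's theorem, this part is $O(t^{-1})$ in $L^2$, and its gradient is $O(t^{-3/2})$.

*Step 2. Proof of (b).* Hölder's inequality gives, for $F=y\otimes z$ at time $\tau$,

$$\|F\|_1\le C\langle\tau\rangle^{-2},\qquad\|F\|\le C\langle\tau\rangle^{-9/4},\qquad\|\operatorname{div}F\|_{4/3}\le C\langle\tau\rangle^{-5/2},$$

$$\|\langle x\rangle^{1/2}F\|_1\le C\langle\tau\rangle^{-1},\qquad\|\langle x\rangle^{1/2}F\|_{4/3}\le C\langle\tau\rangle^{-9/8}.$$

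For $i=0,1$ and $\theta=t-\tau$,

$$\|\nabla^iE(\theta)\operatorname{div}F\|\le C\min\big\{\theta^{-1-i/2}\|F\|_1,\ \theta^{-1/4-i/2}\|\operatorname{div}F\|_{4/3}\big\}.$$

We use the first bound if $t\ge1$ and $\tau<t/2$, and the second one otherwise. This gives $\|\nabla^i\mathcal B(y,z)(t)\|\le C\langle t\rangle^{-1-i/2}$.

Next, $\langle x\rangle^{1/2}\le\langle x'\rangle^{1/2}+|x-x'|^{1/2}$. Young's inequality and the decay of $\nabla O$ therefore give

$$\|\langle x\rangle^{1/2}E(\theta)\operatorname{div}F\|\le C(\theta^{-3/4}+\theta^{-1/2})\|\langle x\rangle^{1/2}F\|_{4/3}.$$

The integral of the right side over $\tau\in(0,t)$ is bounded uniformly in $t$.

*Step 3. Proof of (c).* We integrate the estimates

$$\|E(\theta)k\|_\infty\le C\theta^{-1/2}\|k\|,\qquad\|\nabla E(\theta)k\|_\infty\le C\theta^{-3/4}\|k\|_4,\qquad\|\nabla^2E(\theta)k\|_4\le C\theta^{-3/4}\|\nabla k\| .$$

For $k\in Y_a$, the norms on the right decay with exponents $1+a$, $\frac98+a$, and $\frac{11}8+a$. Integration gives the exponents $\frac12+a$, $\frac78+a$, and $\frac98+a$. The bound on the time derivative follows from $\partial_t\mathcal Rk=-\Delta\mathcal Rk-Pk$. Finally,

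$$\|N\|\le C\|\nabla\psi\|_\infty\|y\|\le C\langle t\rangle^{-15/8},\qquad\|\nabla N\|\le C\big(\|\nabla^2\psi\|_4\|y\|_4+\|\nabla\psi\|_\infty\|\nabla y\|\big)\le C\langle t\rangle^{-9/4}.$$

*Step 4. Proof of (d).* By (6), $\Lambda_{\mathbf e}(f,w)$ is bounded, so let $t\ge2$. The integral over $\tau>t/2$ is at most

$$C\int_{t/2}^\infty\langle t-\tau\rangle^{-1}\langle\tau\rangle^{-2}d\tau\le Ct^{-2}\log t .$$

By the second estimate in (6), the other terms sum to

$$-\frac{m(b_{\mathbf e})}{8\pi t}\cdot\Big(m(f)+\int_0^{t/2}m(w)\,d\tau\Big)+O\Big(t^{-2}+t^{-2}\int_0^{t/2}\langle\tau\rangle\|w(\tau)\|\,d\tau\Big).$$

By balance, the first bracket is $O(1/t)$. So the whole expression is $O(t^{-2}\log t)$.

*Step 5. Proof of (e).* With $F$ as in Step 2, both functions are bounded by

$$\int_I\big|\big(F(\tau),\nabla E(|t-\tau|)b_{\mathbf e}\big)\big|\,d\tau .$$

The integrand is at most $C|t-\tau|^{-1/2}\langle\tau\rangle^{-9/4}$. This settles $t\le2$, and shows that the region $\tau>t/2$ contributes $O(t^{-7/4})$. For $t\ge2$ and $\tau<t/2$, estimate (7) bounds the integrand by

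$$Ct^{-7/4}\|\langle x\rangle^{1/2}F(\tau)\|_1\le Ct^{-7/4}\langle\tau\rangle^{-1}.$$

The total is $O(t^{-7/4}\log t)$, which is $O(t^{-13/8})$. □
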